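# Layer-Wise Natural Gradient Descent Converges at Nearly Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Kronecker-factored natural gradient methods fit over-parameterized ReLU networks in few iterations, but their published guarantees require a width of order $n^4$ for $n$ examples. We study the layer-wise natural gradient descent (LNGD) iteration of Liu, Li, Gao and Wang. For arbitrary data, we lower the width to order $n^3$ and remove its dependence on the input condition number. Our main result concerns normalized Gaussian inputs in dimension $d$. With its adaptive learning rate, LNGD then converges at width $\tilde O(n+n^2/d^2)$, and each step multiplies the residual by a factor that tends to zero as $n$ grows. For $2d\le n\le d^2$ this width is optimal up to logarithms, since the iteration is undefined below width $n$.

## 1 Introduction

Gradient descent reaches zero loss on sufficiently wide two-layer ReLU networks [1], and much work has gone into reducing the required width [2, 3]. Its speed, however, is limited by the conditioning of the tangent kernel.

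Natural gradient descent (NGD) [4] removes this limitation by preconditioning with the Fisher information matrix, and K-FAC [5] makes the preconditioner affordable. Zhang, Martens and Grosse [6] proved global convergence of both methods at a width of order $n^4$. The fast Gauss–Newton method of [7] needs the same order. Karakida and Osawa [8] showed that, at infinite width and with suitably normalized inputs, K-FAC converges in one step.

Liu et al. [9] introduced LNGD, which combines a trace-preserving Kronecker factorization with an adaptive layer-wise learning rate. Their main theorem treats a constant learning rate and requires width
$$m=\Omega\big(n^4\kappa^8\nu^{-2}\lambda^{-4}\varepsilon^{-3}\big).\tag{1}$$
Here $\kappa$ is the condition number of the input factor, $\nu$ is the initialization scale, $\lambda$ is the least eigenvalue of the limiting activation Gram matrix, and $\varepsilon$ is the failure probability.

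The proofs in [6, 9] control the activations on a ball containing the whole trajectory. We instead analyze the first step probabilistically, and use a uniform bound only on a much smaller ball around its endpoint. The contributions are as follows.

- For the data allowed in [9], width $O(n^3\nu^{-2}\lambda^{-4}\log(2n/\varepsilon))$ suffices. We also determine the admissible constant step sizes within a factor of four.
- For normalized Gaussian inputs with bounded condition number, width $\tilde O(\nu^{-2}(n+n^2/d^2))$ suffices. When $n\le d^2$, the exponent of $n$ falls from $4$ to the optimal value $1$.
- The second result covers the adaptive learning rate and gives a vanishing contraction factor.

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. The appendices contain comparisons and proofs.

## 2 Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act entrywise. Let $\varphi(z)=\max\{z,0\}$ and $H(z)=\mathbb I\{z\ge0\}$. The network is
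$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\varphi(w_r^\top x),$$
where $W\in\mathbb R^{m\times d}$ has rows $w_r$. We initialize $w_r^0\sim\mathcal N(0,\nu^2I)$ with $0<\nu\le1$, and $a_r\sim\mathrm{unif}\{\pm1\}$, independently of each other and of the data. Only $W$ is trained.

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$. Put $v_i=f(W,x_i)$ and $u=y-v$, so that the loss is $\|u\|^2/(2n)$. Define
$$G=m^{-1/2}H(XW^\top),\qquad K=GG^\top,\qquad K^\infty=\mathbb E_{W^0}K^0,\qquad \lambda=\lambda_{\min}(K^\infty).$$
A superscript $k$ denotes evaluation at the iterate $W^k$.

**Assumption 1.** *The inputs are pairwise non-parallel unit vectors spanning $\mathbb R^d$, and $|y_i|\le1$.*

Under this assumption $\lambda>0$ [6]. The scaled leverage scores $\ell_i=x_i^\top(X^\top X/n)^{-1}x_i$ have mean $d$, and $1\le\ell_{\min}\le d\le\ell_{\max}$.

## 3 LNGD at Reduced Width

### 3.1 The Layer-Wise Update

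In matrix form, with the output signs made explicit, the iteration analyzed in [9, Appendix D] is
$$W^{k+1}=W^k+\alpha_kD^k,\qquad D=\mathrm{diag}(a)\,G^\top K^{-1}\mathrm{diag}(u)X\Sigma^{-1},\qquad \Sigma=\frac{\sum_iK_{ii}x_ix_i^\top}{\sum_iK_{ii}}.\tag{2}$$
It is defined when $K$ is invertible. The implemented optimizer of [9] also uses a diagonal factor, mini-batches, damping and momentum. These lie outside both that analysis and ours.

Let $J$ be the Jacobian of $v$. As for K-FAC [6], the identity $GG^\top K^{-1}=I$ gives
$$(JD)_i=\hat\ell_iu_i,\qquad \hat\ell_i=x_i^\top\Sigma^{-1}x_i.\tag{3}$$

### 3.2 Adaptive Layer-Wise Learning Rate

The learning rate of [9, Eq. (12)] minimizes a quadratic model along $D$. With the Fisher matrix $J^\top J/n$ and no damping, it equals
$$\alpha_k=\frac{\sum_i\hat\ell_i^k(u_i^k)^2}{\sum_i(\hat\ell_i^k)^2(u_i^k)^2}\in\Big[\frac1{\max_i\hat\ell_i^k},\frac1{\min_i\hat\ell_i^k}\Big].\tag{4}$$
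The iteration stops if $u^k=0$.

### 3.3 Convergence Analysis

**Theorem 1.** *(Arbitrary data) There is an absolute constant $C$ with the following property. Under Assumption 1, let $0<\varepsilon<1$ and*
$$m\ge\frac{Cn^3\log(2n/\varepsilon)}{\nu^2\lambda^4\ell_{\min}},\qquad 0<\alpha_k=\alpha\le\frac1{2\ell_{\max}}.$$
*With probability at least $1-\varepsilon$, all iterates are defined and*
$$\|y-v^k\|^2\le(1-\alpha\ell_{\min})^k\|y-v^0\|^2\le(1-\alpha)^k\|y-v^0\|^2\qquad(k\ge0).$$

*Proof.* See Appendix C. □

The step restriction is necessary up to a factor of four. Appendix C shows that when $\alpha>2/\ell_{\max}$, the first step can increase the loss at all large widths. Since $\ell_{\max}\ge d$, the dimension-free step range printed in [9, Theorem 2] needs this correction.

**Assumption 2.** *Fix $A\ge1$. The pairs $(\xi_i,y_i)$ are i.i.d., with $\xi_i\sim\mathcal N(0,\Lambda)$ and $I\preceq\Lambda\preceq AI$, and $x_i=\xi_i/\|\xi_i\|$. Moreover $|y_i|\le1$, $\mathbb Ey_i^2\ge1/A$, $n\ge2d$ and $m\le d^A$.*

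The conditional law of the label is otherwise arbitrary. It may be pure noise.

**Theorem 2.** *(Nearly linear width) There is $C=C(A)$ with the following property. Under Assumption 2, let $n\ge C$ and*
$$\beta:=\sqrt{\frac{n+n^2/d^2}{\nu^2m}}\le(\log n)^{-C}.$$
*Run (2) with the adaptive rate (4), or with $\alpha_k=1/d$. With probability at least $1-n^{-A}$, all iterates are defined and*
$$\|y-v^k\|\le\big(\beta^{1/5}+d^{-1/3}\big)^k\,\|y-v^0\|\qquad(k\ge0).$$

*Proof.* See Appendix D. □

Take $\nu=1$ and $n\le d^2$. Then width $n\,\mathrm{polylog}(n)$ suffices, whereas $K$ is singular whenever $m<n$. At width $n^{1+\delta}$ with fixed $\delta>0$, any prescribed inverse-polynomial accuracy takes $O(1)$ iterations.

The proof has three parts. First, replacing one example changes each neuron's initial step by only about $m^{-1/2}$. This lets us control $G$ in spectral norm after that step. Second, the step shrinks the residual by about $d^{-1/2}$. Third, the remaining motion is then small enough for a uniform bound.

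## 4 Conclusion

LNGD converges at nearly the least width at which it is defined, for normalized Gaussian inputs with $2d\le n\le d^2$. For arbitrary data, cubic width suffices without any condition-number factor. We do not claim that the cubic bound, or the term $n^2/d^2$, is sharp. Nearly linear width for general constant step sizes is also not proved here.

## A Notations and Tools

Dividing $W$ and $y$ by $\nu$ commutes with (2) and (4). In the proofs we therefore take $w_r^0\sim\mathcal N(0,I)$ and $|y_i|\le Y:=1/\nu$. The $i$th coordinate vector is $\mathbf 1_i$. The constants $c,C$ are absolute in Appendix C and may depend on $A$ in Appendix D.

We use the following standard results.

- **Matrix Chernoff** [15]. Let $S$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $L$, and let $\mu=\lambda_{\min}(\mathbb ES)$. Then $\mathbb P(\lambda_{\min}(S)\le\mu/2)\le pe^{-\mu/(8L)}$ and $\mathbb P(\|S\|\ge6\|\mathbb ES\|+sL)\le p2^{-s}$.
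- **Rademacher series** [15]. For fixed symmetric $p\times p$ matrices $Q_r$, $\mathbb P(\|\sum_r a_rQ_r\|\ge s)\le2p\exp(-s^2/(2\|\sum_r Q_r^2\|))$.
- **Pinelis' inequality** [16]. A sum of $j$ Hilbert-space martingale differences, each bounded by $L$, has norm above $sL\sqrt j$ with probability at most $2e^{-s^2/2}$.
- **Hypercontractivity** [17]. Let $T_\vartheta$ multiply the degree-$k$ Hermite component by $\vartheta^k$. Then $\|T_{p^{-1/2}}F\|_{L^p}\le\|F\|_{L^2}$ for $p\ge2$.
- **Gaussian concentration** [18]. For a standard Gaussian vector $\zeta$, each of the following fails with probability at most $2e^{-cs^2}$. A $1$-Lipschitz function of $\zeta$ is within $s$ of its mean. A form $\zeta^\top Q\zeta$ is within $s\|Q\|_F+s^2\|Q\|$ of $\mathrm{tr}\,Q$. The singular values of a standard Gaussian $p\times q$ matrix with $p\ge q$ are within $\sqrt q+s$ of $\sqrt p$.

## B Comparisons and Explanations

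### B.1 Comparisons with Related Works

The table lists results for training the first layer of a ReLU network. It takes $\nu=1$ and omits logarithms and the failure probability. The least eigenvalue of the limiting tangent kernel is $\lambda_0$.

| Reference | Method | Inputs | Width |
|---|---|---|---|
| [2] | Gradient descent | Spherical, $d\le n\le cd^2$ | $n^4/d^3$ |
| [3] | Gradient descent, paired and rescaled initialization | Arbitrary | $n^2/\lambda_0^2$ |
| [6, 7] | NGD, Gauss–Newton | Arbitrary, $d\le n$ | $n^4/\lambda_0^4$ |
| [6] | K-FAC | Bounded condition number | $n^4/\lambda^4$ |
| [9] | LNGD | Arbitrary | $n^4\kappa^8/\lambda^4$ |
| Theorem 1 | LNGD | Arbitrary | $n^3/(\lambda^4\ell_{\min})$ |
| Theorem 2 | LNGD | Normalized Gaussian | $n+n^2/d^2$ |

The contraction factor in [2] is $1-cd/n$, while that of Theorem 2 tends to zero.

### B.2 Origins of the Techniques

The benefit of equal leverage scores was identified in [6, 8]. The path-length argument in Lemma 1 follows [2]. Telescoping conditional expectations over dyadic blocks comes from the theory of stable algorithms [10, 11], and we apply it to the activation matrix. Separating low and high Hermite degrees is standard for kernel matrices [12], and moment estimates like Lemma 2 go back to [13]. The passage from rectangle counts to a spectral norm is in the spirit of [14].

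## C Proof of Theorem 1

Both theorems use the following deterministic lemma. Put $\|u\|_\ell^2=\sum_i\ell_iu_i^2$.

**Lemma 1.** *There are absolute constants $c_0,C_0$ with the following property. Suppose that $\gamma\le c_0$, $K^0\succeq\lambda I/2$ and $\max_i|K^0_{ii}-\frac12|\le\gamma$. Suppose also that, for some $j$, $\|G(W)-G^0\|\le\gamma\sqrt\lambda$ on*
$$\mathcal B=\Big\{W:\|X(W-W^j)^\top\|_F\le C_0\sqrt{n/(\lambda\ell_{\min})}\,\|u^j\|\Big\}.$$
*Then for all $k\ge j$:*

*(a) If $\alpha_k=\alpha\le1/(2\ell_{\max})$, then $\|u^{k+1}\|^2\le(1-\alpha\ell_{\min})\|u^k\|^2$.*

*(b) If $\max_i|\ell_i/d-1|\le\gamma$ and $\alpha_k$ is $1/d$ or (4), then $\|u^{k+1}\|\le C_0\gamma\|u^k\|$.*

*Proof.* On $\mathcal B$ we have $K\succeq\lambda I/4$ and $|K_{ii}-K_{ii}^0|\le\|G-G^0\|^2\le\gamma$. Hence $\Sigma$ lies between $(1\pm C\gamma)X^\top X/n$, and $\hat\ell_i=(1+O(\gamma))\ell_i$. By (2),
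$$\|D\Sigma^{1/2}\|_F^2\le\frac4\lambda\sum_i\hat\ell_iu_i^2,\qquad\text{so}\qquad \|XD^\top\|_F\le C\sqrt{n/\lambda}\,\|u\|_\ell.\tag{5}$$

Suppose that $W$ and $W+\alpha D$ lie in $\mathcal B$. By (3), the new residual is $u_i^+=(1-\alpha\hat\ell_i)u_i-\eta_i$, where
$$\eta_i=\alpha\int_0^1\big[(G(W+s\alpha D)-G(W))\,\mathrm{diag}(a)Dx_i\big]_i\,ds.$$
Write $Dx_i=(D\Sigma^{1/2})(\Sigma^{-1/2}x_i)$. Cauchy–Schwarz and (5) give
$$\Big(\sum_i\eta_i^2/\ell_i\Big)^{1/2}\le C\gamma\alpha\|u\|_\ell.\tag{6}$$

In case (a), expanding the square gives
$$\|u^+\|^2\le\|u\|^2-(\tfrac32-C\gamma)\alpha\|u\|_\ell^2\le\|u\|^2-\alpha\|u\|_\ell^2.$$
This is the claimed decrease. It also implies $\alpha\|u\|_\ell\le2(\|u\|-\|u^+\|)/\sqrt{\ell_{\min}}$. In case (b), $|1-\alpha\hat\ell_i|\le C\gamma$, so (6) gives $\|u^+\|\le C\gamma\|u\|$.

It remains to stay in $\mathcal B$. In both cases a step starting in $\mathcal B$ has $\alpha\|u\|_\ell\le2\|u\|/\sqrt{\ell_{\min}}$. The earlier steps sum telescopically in (a) and geometrically in (b). Thus $\sum_k\alpha_k\|u^k\|_\ell\le C\|u^j\|/\sqrt{\ell_{\min}}$, including the step about to be taken. By (5) and induction, all iterates lie in $\mathcal B$. □

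*Proof of Theorem 1.* Let $\phi_{ij}$ be the angle between $x_i$ and $x_j$, and let $g_i=H(w^\top x_i)$ for Gaussian $w$. Then
$$\mathbb E(g_i-g_j)^2=\phi_{ij}/\pi,\qquad \mathbb E(g_i+g_j-1)^2=1-\phi_{ij}/\pi.$$
The first identity gives $\phi_{ij}\ge2\pi\lambda$. Suppose that two distinct pairs $\{i,j\}$ and $\{k,l\}$ had angle at least $\pi-\lambda$. Then $b=\mathbf 1_i+\mathbf 1_j-\mathbf 1_k-\mathbf 1_l$ would satisfy $\|b\|^2\ge2$ and $b^\top K^\infty b\le4\lambda/\pi$, a contradiction. So for all pairs except at most one, $\sin\phi_{ij}\ge c\lambda$, and $(w^\top x_i,w^\top x_j)$ has density at most $C/\lambda$.

Put $z_{ir}=x_i^\top w_r^0$ and $\iota=C\log(mn/\varepsilon)/m$. Apply the scalar Chernoff bound at dyadic $s\in[1/m,1]$ and use monotonicity. With probability at least $1-\varepsilon/2$, for all $s>0$, all $i$, and all non-exceptional pairs,
$$\tfrac1m\#\{r:|z_{ir}|\le s\}\le Cs+\iota,\qquad \tfrac1m\#\{r:|z_{ir}|,|z_{jr}|\le s\}\le Cs^2/\lambda+\iota.$$

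Given $W$, let $\omega_i^2=\|(W-W^0)x_i\|^2/m$ and $\omega^2=\sum_i\omega_i^2$. Let $\mu_{ij}$ be the fraction of neurons whose activations change on both $x_i$ and $x_j$. A change with $|z_{ir}|>s$ requires a displacement above $s$, which occurs for a fraction at most $\omega_i^2/s^2$ of the neurons. Optimizing over $s$ gives
$$\mu_{ii}\le C\omega^{2/3}+\iota,\qquad \mu_{ij}\le C\sqrt{(\omega_i^2+\omega_j^2)/\lambda}+\iota$$
for non-exceptional pairs. For the exceptional pair use $\mu_{ij}\le\mu_{ii}$. Bounding the other off-diagonal entries in Frobenius norm, we obtain
$$\|G(W)-G^0\|^2\le\|(\mu_{ij})\|\le C\big(\omega^{2/3}+\omega\sqrt{n/\lambda}+n\iota\big).\tag{7}$$

By matrix Chernoff and sub-Gaussian tails, with probability at least $1-\varepsilon/2$,
$$K^0\succeq\lambda I/2,\qquad \max_i|K^0_{ii}-\tfrac12|\le c_0,\qquad \|u^0\|^2\le CnY^2\log(2n/\varepsilon).$$
On $\mathcal B$ with $j=0$, the width assumption gives $\omega^2\le c\lambda^3/n$ and $n\iota\le c\lambda$, with $c$ as small as we wish. Thus (7) is at most $c_0^2\lambda$, and Lemma 1(a) applies. □

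**Necessity of the step restriction.** Fix the data and any $\alpha$, and let $m\to\infty$. By (5)–(7), $u_i^1-(1-\alpha\ell_i)u_i^0\to0$ in probability. Suppose that $\alpha\ell_i>2$. In the original scaling, take $y=\mathbf 1_i$ and $\nu$ small. Then $u^0$ is close to $\mathbf 1_i$, so $\|u^1\|>\|u^0\|$ with probability close to one.

## D Proof of Theorem 2

### D.1 Conventions

Write $\mathcal X\prec\mathcal Y$ if for every $B$ there is $C_B$, depending only on $A$ and $B$, such that
$$\mathbb P\big(|\mathcal X|>\mathcal Y(\log n)^{C_B}\big)\le n^{-B}\qquad(n\ge C_B).$$
An event is *overwhelming* if, for every $B$, it fails with probability at most $n^{-B}$ for large $n$. All estimates are uniform in indices and deterministic parameters, so polynomially many can be imposed together. Note that $\log d$, $\log n$ and $\log m$ are comparable.

We use three consequences of truncation. In each, $\mathcal Y\ge n^{-C}$ is deterministic.

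1. If $|\mathcal X|\le n^C$ and $\mathcal X\prec\mathcal Y$, then $\mathbb E[|\mathcal X|\mid\mathcal F]\prec\mathcal Y$ for any $\sigma$-field $\mathcal F$. Apply Markov's inequality to the part above $\mathcal Y(\log n)^{C_B}$.
2. A sum of $j\le n$ martingale differences, each bounded by $n^C$ and of norm $\prec\mathcal Y$, has norm $\prec\mathcal Y\sqrt j$. Truncate, recenter, and apply Pinelis' inequality. The discarded part has expectation below any fixed power of $1/n$.
3. A sum $S$ of independent positive semidefinite matrices, of polynomial number and size and of norm $\prec\mathcal Y$, satisfies $\|S\|\prec\|\mathbb ES\|+\mathcal Y$. Truncation only lowers the mean, so matrix Chernoff applies. We also use this conditionally.

Until the final step we assume only $\beta\le(\log n)^{-2}$. Put
$$N=n/d,\qquad t=Y\sqrt{n/m},\qquad \rho=t/\sqrt d=Y\sqrt{N/m}.$$
The definition of $\beta$ gives
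$$t\le\beta,\qquad \rho\sqrt N\le\beta,\qquad \rho^2\sqrt n\le\beta^2,\qquad 1+\rho^2m/d\le\beta^2m/n.\tag{8}$$

### D.2 Sums of Ridge Functions

In this subsection $\zeta\sim\mathcal N(0,I_d)$. Call a family of at most $d^A$ unit vectors *incoherent* if its pairwise inner products are at most $\chi=d^{-1/3}$ in absolute value. Let $k_0=\lceil10A\rceil$. Split a function as $\psi=\psi^<+\psi^\ge$, according to Hermite degree below $k_0$ or at least $k_0$.

For a unit vector $p$, the degree-$k$ component of $\psi(p^\top\zeta)$ is identified isometrically with $\hat\psi_kp^{\otimes k}$, where $\sum_k\hat\psi_k^2=\|\psi\|_{L^2}^2$. For an incoherent family and $k\ge k_0$, Gershgorin's theorem gives
$$\tfrac12\|c\|^2\le\Big\|\sum_rc_rp_r^{\otimes k}\Big\|^2\le2\|c\|^2.\tag{9}$$
For any matrix $P$ with rows $p_r$ and any tensors $b_r$, Schur's inequality for Hadamard products gives
$$\Big\|\sum_rc_r\,p_r\otimes b_r\Big\|\le\|P\|\,\|c\|\max_r\|b_r\|.\tag{10}$$

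**Lemma 2.** *Let $p_1,\dots,p_M$ be incoherent and $|\psi_r|\le1$. Then $F=\sum_rc_r\psi_r(p_r^\top\zeta)$ satisfies $F\prec\|F\|_{L^2}+\|c\|$.*

*Proof.* Let $q=O(\log n)$ be even. The low-degree part of $F$ is an orthogonal projection of $F$, so hypercontractivity bounds its $L^q$ norm by $q^{k_0/2}\|F\|_{L^2}$. Likewise $\|\psi_r^\ge\|_{L^q}\le L:=2q^{k_0/2}$.

Expand the $q$th moment of the high-degree part. In one term, the distinct variables $p_r^\top\zeta$ have covariance $I+Q$, where $Q$ has zero diagonal and $\|Q\|\le\tau:=q\chi$. Represent them as $\sqrt{1-\tau}\,z'+\sqrt\tau\,z''$, with independent $z'\sim\mathcal N(0,I)$ and $z''\sim\mathcal N(0,I+Q/\tau)$.

For each index occurring exactly once, integrate out $z_r'$. Its factor becomes $T_{\sqrt\tau}\psi_r^\ge(z_r'')$, whose $L^q$ norm is at most $(q\tau)^{k_0/2}\le M^{-1/2}$. By Hölder's inequality, a term with $j$ such indices has expectation at most $M^{-j/2}L^{q-j}$ in absolute value, apart from its coefficients.

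Group the terms by the partition of $[q]$ that records equal indices. A singleton contributes $M^{-1/2}\|c\|_1\le\|c\|$. A block of size $l\ge2$ contributes at most $L^l\|c\|^l$. There are at most $q^q$ partitions, so the $L^q$ norm is at most $qL\|c\|$. Markov's inequality finishes the proof. □

Applied coordinatewise, Lemma 2 also holds for vector coefficients $c_r\in\mathbb R^d$, with $\|c\|^2=\sum_r\|c_r\|^2$.

Call a pair of random $m\times d$ matrices $(\Theta,E)$, with rows $\theta_r$ and $e_r$, *admissible* if $\|\theta_r\|\asymp\sqrt d$ overwhelmingly and
$$\theta_r^\top\theta_q\prec\sqrt d\ \ (r\ne q),\qquad\|\Theta\|\prec\sqrt m,\qquad\|e_r\|\prec t,\qquad\|E\|\prec\rho\sqrt m.$$
The bounds on $\Theta$ then hold uniformly when each $\theta_r$ moves along the segment to $\theta_r+e_r$. Let $p_r$ and $p_r'$ be the normalizations of these two endpoints. Define
$$R(z,h)=\varphi(z+h)-\varphi(z)-H(z)h.$$
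This function is $1$-Lipschitz in $h$ and satisfies $|R(z,h)|\le|h|\,\mathbb I\{|z|\le|h|\}$.

**Lemma 3.** *Let $(\Theta,E)$ be admissible and independent of $\zeta$.*

*(a) For every $b$, $\displaystyle\sup_{\|c\|=1}\mathbb E_\zeta\Big(\sum_rc_r\big[H(p_r'^\top\zeta-b)-H(p_r^\top\zeta-b)\big]\Big)^2\prec\beta^2m/n$.*

*(b) $\displaystyle\sup_{\|c\|=1}\mathrm{Var}_\zeta\Big(\sum_rc_rR(\theta_r^\top\zeta,e_r^\top\zeta)\Big)\prec Y^2\beta^2$.*

*(c) If $\psi$ is the indicator of an interval of length $s$, then $\psi^<(p_r^\top\zeta)\prec s$ and $\sum_r\psi(p_r^\top\zeta)\prec ms+\sqrt m$.*

*Proof.* (a) Degree zero cancels, and the degrees $k\ge k_0$ contribute $O(1)$ by (9). The matrices with rows $p_r'$ and $p_r$ satisfy
$$\|P'-P\|\prec\|E\|/\sqrt d+\|\Theta\|t/d\prec\rho\sqrt{m/d}.$$
For $1\le k<k_0$, telescope $p_r'^{\otimes k}-p_r^{\otimes k}$ into $k$ tensors, each with one factor $p_r'-p_r$. By (10), these degrees contribute $\prec\rho^2m/d$. Now use (8).

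(b) Put $\mathcal T_k(\theta)=\theta^{\otimes k}/\|\theta\|^{k-1}$. The degree-$k$ component of $R(\theta^\top\zeta,e^\top\zeta)$ is $\hat\varphi_k$ times
$$\int_0^1\big[\mathcal T_k'(\theta+se)-\mathcal T_k'(\theta)\big]e\,ds=\int_0^1(1-s)\,\mathcal T_k''(\theta+se)[e,e]\,ds.$$

For $1\le k<k_0$, use the second integral. The second derivative is a sum of $O(1)$ elementary tensors. Each has $j\le2$ factors $e$, remaining factors equal to the normalization of $\theta+se$, and a coefficient $\prec t^{2-j}/\sqrt d$. Apply (10) to a factor $e$ if $j\ge1$, and to a unit factor if $j=0$. In both cases the weighted sum over $r$ has norm $\prec t\rho\sqrt{m/d}$.

For the high-degree part, use Gershgorin's theorem on its covariance matrix. The diagonal entries are at most $\mathbb E_\zeta R^2\le\|e_r\|^2$. The tensor $\mathcal T_k'(\theta)e$ is a sum of at most $2k$ elementary tensors of norm at most $\|e\|$, each with at least $k-1$ factors $\theta/\|\theta\|$. By the first integral, the off-diagonal entries are $\prec t^2\sum_{k\ge k_0}k^2\chi^{k-2}\le t^2/m$.

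The variance is therefore $\prec t^2(1+\rho^2m/d)\le Y^2\beta^2$.

(c) For $k<k_0$ we have $|\hat\psi_k|\le Cs$, which gives the first claim. Together with (9), it bounds the $L^2$ norm of the sum by $Cms+\sqrt{2m}$. Apply Lemma 2. □

### D.3 Initialization

Let $\Omega=X^\top X/N$, $\zeta_i=\Lambda^{-1/2}\xi_i$ and $g_r=H(Xw_r^0)$. Let $K_{-r}=K^0-g_rg_r^\top/m$, and let $X_I$ denote the rows of $X$ indexed by $I$.

**Lemma 4.** *Overwhelmingly, the following hold.*

*(a) $\|\xi_i\|\asymp\sqrt d$, the inputs are incoherent, and the eigenvalues of $\Omega$ and $\Omega-x_ix_i^\top/N$ lie in $[c,C]$.*

*(b) $\lambda\ge c$, $K^0\succeq K^\infty/2$ and $K_{-r}\succeq K^\infty/3$.*

*Moreover, $(W^0\Lambda^{1/2},0)$ is admissible, and*
$$\max_{I\subseteq[n]}\frac{\|X_I\|^2}{1+|I|/d}\prec1,\quad K^0_{ii}-\tfrac12\prec m^{-1/2},\quad \frac{\ell_i}d-1\prec d^{-1/2},\quad u_i^0\prec Y,\quad Y\sqrt n\prec\|u^0\|.\tag{11}$$

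*Proof.* Part (a) and admissibility follow from Gaussian concentration. So does the first bound in (11), by a union bound over the at most $n^{|I|}$ sets of each size. The bounds on $K^0_{ii}$ and $u_i^0$ are sub-Gaussian tail bounds.

For (b), use $K^\infty_{ij}=\frac14+\frac1{2\pi}\arcsin(x_i^\top x_j)$. Every term of the power series is positive semidefinite. Keeping one fixed odd degree $k\ge k_0$ and using (9) gives $\lambda\ge c$. Conjugate by $(K^\infty)^{-1/2}$ and apply matrix Chernoff, with summands of norm at most $Cn/m$.

For the leverage scores, write $\ell_i=nq_i/(1+q_i)$, where $q_i=x_i^\top S_i^{-1}x_i$ and $S_i=X^\top X-x_ix_i^\top$. By concentration of quadratic forms, $q_i$ equals $\mathrm{tr}(\Lambda S_i^{-1})/\mathrm{tr}\,\Lambda$ up to relative error $\prec d^{-1/2}$. Replacing $S_i^{-1}$ by $(X^\top X)^{-1}$ is a rank-one change of norm $O(1/N)$, and so alters this trace by a relative $O(1/d)$. All the $\ell_i$ therefore agree up to relative error $\prec d^{-1/2}$, and their mean is $d$.

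Finally, condition on the data and on $a$. The function $W^0\mapsto\|u^0\|$ is $\|X\|$-Lipschitz, with $\|X\|\le C\sqrt N$. Its second moment is at least $\sum_i\mathrm{Var}(v_i^0)\ge cn$. Hence $\|u^0\|\ge c\sqrt n$ overwhelmingly. Hoeffding's inequality gives $\|y\|\ge cY\sqrt n$, and $\|v^0\|\prec\sqrt n$. Thus $cY\sqrt n\le\|u^0\|+\|v^0\|\prec\|u^0\|$. □

### D.4 Dependence of the First Step on the Examples

Let $U=\mathrm{diag}(u^0)X$. Define a reference step and its endpoint by
$$M=(G^0)^\top(K^0)^{-1}U,\qquad \Delta=\mathrm{diag}(a)M\Omega^{-1},\qquad \bar W=W^0+\Delta.$$
Set $\Delta=0$ if it is undefined or if $\|\Delta\|_F>m$. Overwhelmingly this convention has no effect, because $\|\Delta\|_F\prec Y\sqrt n\le\sqrt m$. With $h_r=(K^0)^{-1}g_r$, the rows of $\Delta$ are
$$\delta_r=a_rm^{-1/2}\,\Omega^{-1}X^\top\mathrm{diag}(u^0)h_r.$$
For $S\subseteq[n]$, let $\Delta^S$, with rows $\delta_r^S$, be the conditional expectation of $\Delta$ given $W^0$, $a$ and the examples outside $S$.

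**Lemma 5.** *We have $\|h_r\|_\infty\prec1$. For every fixed $S$, including the empty set,*
$$\|\delta_r^S\|\prec t,\qquad\|\Delta^S\|\prec\rho\sqrt m,\qquad\|\delta_r-\delta_r^S\|\prec Y\sqrt{|S|/m}.$$
*If $i\in S$ and $|S|\le2d$, then $x_i^\top(\delta_r-\delta_r^S)\prec Y/\sqrt m$.*

*Proof.* **Deleting a neuron.** By Sherman–Morrison, $h_r$ is $K_{-r}^{-1}g_r$ times a scalar in $(0,1]$. Let $b$ be independent of $w_r^0$. By Lemma 4(b), both $\|K_{-r}^{-1}b\|$ and the conditional $L^2$ norm of $b^\top K_{-r}^{-1}g_r$ are at most $C\|b\|$. Lemma 2, with Gaussian vector $w_r^0$ and directions $x_i$, gives $b^\top h_r\prec\|b\|$. In particular $\|h_r\|_\infty\prec1$.

Removing neuron $r$ from the network changes each entry of $u^0$ by $\prec m^{-1/2}$ and makes it independent of $w_r^0$. Therefore
$$\|X^\top\mathrm{diag}(u^0)h_r\|\prec Y\sqrt n+\|X\|\sqrt{n/m}\prec Y\sqrt n,$$
so $\|\delta_r\|\prec t$. Also $\|\Delta\|\le C\|u^0\|_\infty\|X\|\prec\rho\sqrt m$. Both bounds pass to conditional expectations by rule 1.

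**Deleting an example.** Let $G_-$ and $U_-$ be $G^0$ and $U$ without row $i$. Put $M^-=G_-^\top(G_-G_-^\top)^{-1}U_-$. This matrix is independent of example $i$, and $\|M^-\|_F\prec Y\sqrt n$. Its columns lie in the row space of $G^0$, and $U-G^0M^-$ vanishes outside row $i$. Hence, with subscripts denoting rows,
$$M-M^-=(G^0)^\top(K^0)^{-1}(U-G^0M^-),\qquad M_r-M_r^-=m^{-1/2}(h_r)_i\,(U_i-G_i^0M^-).\tag{12}$$

Given $W^0$, the rows of $G^0$ are i.i.d. and have norm at most one. Let $\Gamma$ be their second-moment matrix, and let $L=\log^2n$. Add $LI/(n-1)$ to each rank-one summand of $G_-^\top G_-$, and conjugate by $((n-1)\Gamma+LI)^{-1/2}$. The resulting summands have norm at most $2/L$ and total mean $I$. Matrix Chernoff gives, overwhelmingly,
$$(n-1)\Gamma\preceq2G_-^\top G_-+LI.$$
Since $G_-M^-=U_-$, it follows that
$$\mathbb E_{\zeta_i}\|G_i^0M^-\|^2\le\frac{2\|U_-\|_F^2+L\|M^-\|_F^2}{n-1}\prec Y^2.$$
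Apply Lemma 2 again, now with Gaussian vector $\zeta_i$ and the normalized rows of $W^0\Lambda^{1/2}$ as directions. It yields $\|G_i^0M^-\|\prec Y+\|M^-\|_F/\sqrt m\prec Y$. By (12), $\|M_r-M_r^-\|\prec Y/\sqrt m$.

Regard rows as column vectors and put $\delta_r^-=a_r(\Omega-x_ix_i^\top/N)^{-1}M_r^-$. This vector is independent of example $i$ and has norm $\prec t$, so $x_i^\top\delta_r^-\prec\rho$. Moreover,
$$\Omega(\delta_r-\delta_r^-)=a_r(M_r-M_r^-)-x_i(x_i^\top\delta_r^-)/N.$$
Thus $\|\delta_r-\delta_r^-\|\prec Y/\sqrt m$. The same bound follows for the change in $\delta_r$ when example $i$ is resampled.

**Averaging over a block.** Reveal the examples of $S$ one at a time. Each martingale increment of $\delta_r$ is a conditional expectation of a resampling difference. Rules 1 and 2 give $\|\delta_r-\delta_r^S\|\prec Y\sqrt{|S|/m}$.

For $i\in S$, write $\delta_r-\delta_r^S=(\delta_r-\delta_r^{\{i\}})+(\delta_r^{\{i\}}-\delta_r^S)$. The first term has norm $\prec Y/\sqrt m$. The second is independent of $x_i$, so its inner product with $x_i$ is $\prec Y\sqrt{|S|/(md)}$. □

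### D.5 The Activation Matrix After the First Step

Define normalized preactivations
$$Z(W)_{ir}=w_r^\top\xi_i/\|\Lambda^{1/2}w_r\|,\qquad Z^0=Z(W^0),\qquad\bar Z=Z(\bar W).$$
At $W^0$ and $\bar W$, they differ from $w_r^\top x_i$ by positive factors in $[c,C]$.

Halve $[n]$ repeatedly, as evenly as possible, to obtain nested partitions $\mathcal P_0=\{[n]\},\dots,\mathcal P_{j_*}$ with $j_*=\lfloor\log_2N\rfloor$. The final blocks have sizes in $[d,2d]$.

**Lemma 6.** *For each deterministic $b$, $\|H(\bar Z-b)-H(Z^0-b)\|\prec\sqrt{m\beta}$. For each deterministic $s\in(0,1]$, simultaneously for all $I\subseteq[n]$ and $T\subseteq[m]$,*
$$\#\{(i,r)\in I\times T:|\bar Z_{ir}|<s\}\prec s|I||T|+\sqrt{m(\beta+s)|I||T|}.\tag{13}$$

*Proof.* Let $\psi$ be the indicator of an interval of length $s\le2$. Given $W^0$, the rows of $\psi^\ge(Z^0)$ are independent. Their second-moment matrices have norm at most $2$ by (9), and their squared norms are $\prec ms+\sqrt m$ by Lemma 3(c). Rule 3 and Lemma 3(c) give
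$$\max_{i,r}|\psi^<(Z^0_{ir})|\prec s,\qquad\|\psi^\ge(Z^0)\|^2\prec n+ms+\sqrt m\prec m(\beta+s).\tag{14}$$

Let $Z^{(j)}$ agree with $Z(W^0+\Delta^S)$ on the rows in $S$, for each $S\in\mathcal P_j$. Put $Z^{(-1)}=Z^0$ and
$$F_j=m^{-1/2}\big[H(Z^{(j)}-b)-H(Z^{(j-1)}-b)\big].$$
Fix $S\in\mathcal P_j$. Let $\Delta'$ be the averaged step of its parent block, with $\Delta'=0$ if $j=0$. Neither $\Delta^S$ nor $\Delta'$ depends on the examples in $S$. Given $W^0$, $a$ and the other examples, the rows of $F_j$ in $S$ are therefore independent.

By Lemma 5, the pair $\big((W^0+\Delta')\Lambda^{1/2},(\Delta^S-\Delta')\Lambda^{1/2}\big)$ is admissible. By Lemma 3(a), each of these rows has a second-moment matrix of norm $\prec\beta^2/n$.

Lemma 5 also bounds each row of $\Delta^S-\Delta'$ by $\prec Y\sqrt{|S|/m}$. By independence, for $i\in S$,
$$Z^{(j)}_{ir}-Z^{(j-1)}_{ir}\prec s_S:=Y\sqrt{|S|/(md)}.$$
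A nonzero entry of $F_j$ requires $Z^{(j-1)}_{ir}$ to be this close to $b$. Since $s_S\ge m^{-1/2}$, Lemma 3(c) bounds the squared row norms by $\prec s_S$. Apply rule 3 in each block and add the blocks. Using $|S|\ge d$,
$$\|F_j\|^2\prec\sum_{S\in\mathcal P_j}\Big(\frac{|S|\beta^2}n+s_S\Big)\le\beta^2+\frac{Yn}{d\sqrt m}\le2\beta.$$
Summing over the $O(\log n)$ levels gives
$$\|H(Z^{(j_*)}-b)-H(Z^0-b)\|\prec\sqrt{m\beta}.\tag{15}$$

For $i$ in a final block $S$, Lemma 5 and $Z_{ir}^{(j_*)}\prec1$ give
$$\bar Z_{ir}-Z_{ir}^{(j_*)}\prec|x_i^\top(\delta_r-\delta_r^S)|+\|\delta_r-\delta_r^S\|/\sqrt d\prec Y/\sqrt m.$$
Let $s_*=Ym^{-1/2}(\log n)^{C_B}$ bound all these differences. Entrywise,
$$|H(\bar Z-b)-H(Z^{(j_*)}-b)|\le H(Z^{(j_*)}-b+s_*)-H(Z^{(j_*)}-b-s_*).$$
By (15) at $b\pm s_*$ and by (14), the right side has norm $\prec\sqrt{m\beta}+s_*\sqrt{nm}\prec\sqrt{m\beta}$. Entrywise domination implies domination in spectral norm, so the first claim follows.

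For (13), apply the first claim at $b=\pm s$ and use (14). □

The next bound is uniform, so the later iterates may depend on the data in any way.

**Lemma 7.** *Fix $B'$, and let $\tau=Y\sqrt N(\log n)^{B'}$. With constants also depending on $B'$,*
$$\sup_{\|W-\bar W\|_F\le\tau}\|G(W)-G^0\|\prec\beta^{2/9}.$$

*Proof.* Impose (11), and impose (13) for all dyadic $s\in[1/m,1]$. The rest of the argument is deterministic. Let $F$ be the zero-one matrix recording the activations that differ between $W$ and $\bar W$. By Lemma 6, it suffices to prove $\|F\|\prec\sqrt m\,\beta^{2/9}$.

Put $t_r=\|w_r-\bar w_r\|$, and let $j_r$ count the $i$ with $F_{ir}=1$ and $|\bar Z_{ir}|\ge s$. Each such $i$ has $|x_i^\top(w_r-\bar w_r)|\ge cs$. By (11), $j_rs^2\le L(1+j_r/d)t_r^2$ for a polylogarithmic $L$. Hence
$$j_r\le2Lt_r^2/s^2\qquad\text{whenever }s\ge t_r\sqrt{2L/d}.\tag{16}$$

Divide the neurons into $O(\log n)$ classes. The first has $t_r\le t_*=\tau/\sqrt m$, and the others have $t_*/2<t_r\le t_*$ for successive doublings of $t_*$. Any subset $T$ of a class satisfies $|T|t_*^2\le4\tau^2$.

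Take a nonempty rectangle $I\times T$ with $T$ inside one class, and put
$$\omega=\sqrt{|I||T|/m}\le\sqrt n,\qquad \pi(I,T)=\frac{\sum_{i\in I,r\in T}F_{ir}}{\sqrt{m|I||T|}}\le\omega.$$
Let $s$ be the least integer power of two above $\max\{t_*\sqrt{2L/d},(\rho/\omega)^{2/3}\}$. Then $s\ge1/m$. Since $\tau\prec\rho\sqrt m$, (8) gives
$$s\omega\prec\rho\sqrt N+(\rho^2\sqrt n)^{1/3}\prec\beta^{2/3}.$$
If $s>1$, then $\pi(I,T)\le s\omega\prec\beta^{2/3}$. Otherwise (13) and (16) give
$$\pi(I,T)\prec s\omega+\sqrt{\beta+s}+\frac{\rho^2}{s^2\omega}\prec\sqrt\beta+\sqrt s,$$
where we used $\rho^2/(s^2\omega)\le s\omega$. As $\min\{\omega,\sqrt s\}\le(s\omega)^{1/3}$, in all cases $\pi(I,T)\prec\beta^{2/9}$.

To pass to the spectral norm, take a nonnegative unit vector and order its entries as $b_1\ge b_2\ge\cdots$. It is a nonnegative combination of the normalized indicators of initial segments, with total weight
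$$\sum_k(b_k-b_{k+1})\sqrt k=\sum_kb_k(\sqrt k-\sqrt{k-1})\le\sqrt{1+\log m}.$$
Apply this to both nonnegative top singular vectors of the submatrix of $F$ for each class, and add the classes. □

### D.6 The Residual After the First Step

For a displacement $E$ with rows $e_r$, the linearization error is
$$\mathcal R(E)=v(W^0+E)-v^0-J^0E,\qquad \mathcal R_i(E)=m^{-1/2}\sum_ra_rR(x_i^\top w_r^0,x_i^\top e_r).$$

**Lemma 8.** $\|\mathcal R(\Delta)\|\prec Y\sqrt N$.

*Proof.* Let $i$ belong to a final block $S$. We have $x_i^\top\delta_r^S\prec\rho$ by independence, and $x_i^\top(\delta_r-\delta_r^S)\prec Y/\sqrt m\le\rho$ by Lemma 5. By Lemma 3(c), only $\prec m\rho$ neurons contribute to $\mathcal R_i(\Delta)$ or $\mathcal R_i(\Delta^S)$. Therefore
$$\mathcal R_i(\Delta)-\mathcal R_i(\Delta^S)\prec Y\rho\le Y/\sqrt d,\qquad\mathcal R_i(\Delta^S)\prec\sqrt m\rho^2\le Y.\tag{17}$$

The variables $\|\xi_i\|\mathcal R_i(\Delta^S)$, $i\in S$, are conditionally i.i.d. By homogeneity and Lemma 3(b), their conditional variance is $\prec Y^2$. Their conditional mean is $(2\pi)^{-1/2}\mu(\Delta^S)$, where, with $\theta_r=\Lambda^{1/2}w_r^0$,
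$$\mu(E)=m^{-1/2}\sum_ra_r\phi_r(\Lambda^{1/2}e_r),\qquad\phi_r(e)=\|\theta_r+e\|-\|\theta_r\|-\frac{\theta_r^\top e}{\|\theta_r\|}.$$
We show that this mean is $\prec Y$.

For $\|e\|\prec t$, the first three derivatives of $\phi_r$ are $\prec\rho$, $O(d^{-1/2})$ and $O(d^{-1})$, respectively. Thus
$$\mu(\Delta^S)-\mu(\Delta)\prec\sqrt m\,\rho\,Y\sqrt{d/m}=Yt\le Y.$$
Replacing each $\phi_r$ in $\mu(\Delta)$ by its quadratic Taylor term costs $\prec\sqrt m\,t^3/d=Y\rho^2\sqrt n\le Y$.

For the quadratic term, write $\Lambda^{1/2}\delta_r=a_rV_ru^0$ and define
$$V_r=m^{-1/2}\Lambda^{1/2}\Omega^{-1}X^\top\mathrm{diag}(h_r),\qquad Q_r=V_r^\top\nabla^2\phi_r(0)V_r\succeq0.$$
These matrices do not depend on $a$. Lemma 5 gives $\|V_r\|^2\prec N/m$. For every $b\in\mathbb R^n$,
$$\sum_r\|V_rb\|^2=\big\|(G^0)^\top(K^0)^{-1}\mathrm{diag}(b)X\Omega^{-1}\Lambda^{1/2}\big\|_F^2\le C\|b\|^2.$$
Hence $\|\sum_rQ_r^2\|\le\max_r\|Q_r\|\,\|\sum_rQ_r\|\prec N/(md)$. The Rademacher series bound gives $\|\sum_ra_rQ_r\|\prec\sqrt{N/(md)}$. Being a spectral bound, it applies to $u^0$ even though $u^0$ depends on $a$. The quadratic term is therefore
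$$\frac1{2\sqrt m}(u^0)^\top\Big(\sum_ra_rQ_r\Big)u^0\prec\frac{Y^2n}{\sqrt m}\sqrt{\frac N{md}}=\rho^2\sqrt n\le1.$$

The conditionally independent variables $\|\xi_i\|^2\mathcal R_i(\Delta^S)^2$ thus have conditional means $\prec Y^2$. By (17) they are $\prec dY^2$. Rule 3 bounds their sum over $S$ by $\prec dY^2$, so $\sum_{i\in S}\mathcal R_i(\Delta^S)^2\prec Y^2$. There are at most $N$ final blocks. Adding them and using the first estimate in (17) proves the lemma. □

### D.7 Completion of the Proof

By (4) and (11), either choice of learning rate satisfies
$$\|\alpha_0\Omega(\Sigma^0)^{-1}-I\|\prec d^{-1/2},\qquad1-\alpha_0\hat\ell_i^0\prec d^{-1/2}.$$
Since $W^1-W^0=\alpha_0\Delta\,\Omega(\Sigma^0)^{-1}$ and $\|\Delta\|_F\prec Y\sqrt n$, we get
$$\|W^1-\bar W\|_F\prec Y\sqrt N.\tag{18}$$

Integrating along the segment from $\bar W$ to $W^1$ and using Lemma 7,
$$\|\mathcal R(W^1-W^0)-\mathcal R(\Delta)\|\le\sup_{W\in[\bar W,W^1]}\|G(W)-G^0\|\;\|W^1-\bar W\|_F\prec Y\sqrt N.$$
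By (3), $u_i^1=(1-\alpha_0\hat\ell_i^0)u_i^0-\mathcal R_i(W^1-W^0)$. Lemma 8 and (11) now give
$$\|u^1\|\prec Y\sqrt N\prec d^{-1/2}\|u^0\|.\tag{19}$$

Consider the ball $\mathcal B$ of Lemma 1 with $j=1$. By Lemma 4, it lies within Frobenius distance $C\|u^1\|$ of $W^1$. By (18) and (19), there is $B'=B'(A)$ such that $\mathcal B$ lies in the ball of Lemma 7 with probability at least $1-n^{-A-1}$.

Lemmas 4 and 7 then provide $C_1=C_1(A)$ such that, with probability at least $1-n^{-A}$, we have $\|u^1\|\le\gamma\|u^0\|$ and the bounds required by Lemma 1(b), with
$$\gamma=(\log n)^{C_1}\big(\beta^{2/9}+d^{-1/2}\big).$$
If $\beta\le(\log n)^{-45(C_1+1)}$ and $n$ is large, then $\gamma\le c_0$ and $\max\{1,C_0\}\gamma\le\beta^{1/5}+d^{-1/3}$. Hence every iterate is defined, and
$$\|u^{k+1}\|\le\big(\beta^{1/5}+d^{-1/3}\big)\|u^k\|\qquad\text{for all }k\ge0.$$
This proves Theorem 2. □
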